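# SIEVE: Near-Optimal Edit Admission for Linear Memories on Shuffled Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pre-commit controller for sequential knowledge editing must accept or reject each edit before seeing later ones. The recent SAVER controller bounds false alarms and detection delay, but leaves open how many edits can be kept while degradation stays bounded. We answer this question for a linear memory with fixed keys that stores every committed edit exactly. We measure degradation by *amplification*: the ratio of the joint locality drift of a set of edits to the sum of their individual drifts, in the worst case over targets. On any randomly ordered stream of known length, our controller SIEVE commits, in expectation, at least $1-\varepsilon$ times as many edits as the best set of amplification at most $\kappa$ chosen in hindsight. Its own amplification never exceeds $(2\kappa)^{O(\varepsilon^{-9})}$, whatever the stream length, dimension, or geometry of the keys. The form of this bound is necessary: for large $\kappa$, every such controller needs an exponent $\Omega(\varepsilon^{-1/2})$. In adversarial order, no controller with amplification bounded independently of the stream length can guarantee a constant fraction of the hindsight optimum. These results give an online, instance-by-instance form of the restricted invertibility principle.

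## 1 INTRODUCTION

Knowledge editing (KE) changes individual facts in a trained model, often by rewriting one matrix that maps keys to values (Meng et al., 2022). When edits arrive in sequence, each committed edit constrains all later ones. Edits that are harmless separately can together force a large change in behavior that should have been preserved.

SAVER (Anonymous, 2027) responds by placing a controller between the editor and the deployed model. It reports that rejecting a small share of the edits reduces degradation substantially. Its theory concerns the monitor: false alarms are rare, and persistent excess risk is eventually detected. It does not bound the degradation of the committed model, or compare the number of commits with what was achievable. This leaves the following question.

> *Can an online controller keep almost as many edits as the best choice in hindsight, with a bound on interference that does not grow with the stream?*

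There are three obstacles. First, one early edit can be safe when committed and still make nearly all later edits unsafe. Second, harmful directions can build up from many tiny overlaps. Third, the stream may be shorter than the dimension, so the covariance of future keys cannot be estimated accurately.

We propose SIEVE (**S**huffled-stream **I**nterference-bounded **E**dit **VE**tting), which answers the question for linear memories with fixed keys and exact retention. In this model, amplification is the reciprocal of the smallest eigenvalue of a Gram matrix. SIEVE keeps that eigenvalue above a slowly receding barrier and rejects edits that push too hard against it. Sampled filters then limit the interference between different parts of the stream. Our contributions, all within this model, are as follows.

- On shuffled streams of known length, SIEVE commits in expectation at least a $1-\varepsilon$ fraction of the hindsight optimum at amplification $\kappa$. Its amplification is at most $(2\kappa)^{O(\varepsilon^{-9})}$ at every step, with certainty (Theorem 1).
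- For large $\kappa$, the exponent must be $\Omega(\varepsilon^{-1/2})$ (Theorem 2). The price of deciding online is therefore $\kappa^{(1/\varepsilon)^{\Theta(1)}}$, and no bound polynomial in $\kappa/\varepsilon$ is possible.
- In adversarial order, hindsight may keep almost all edits while every controller of bounded amplification keeps almost none (Theorem 3). Even on shuffled streams, committing whenever an amplification threshold permits can keep only $O(\sqrt T)$ of $T$ edits when hindsight keeps $T-o(T)$ (Proposition 1).

## 2 THE PROPOSED FRAMEWORK

We edit a single matrix $W_0$. Edit $t\in\{1,\dots,T\}$ consists of a nonzero key $k_t\in\mathbb R^d$ and a target vector $o_t$. Keys do not depend on the edited matrix. The keys of locality probes have a known second moment $\Omega\succ0$. Given a committed set $S$, the editor deploys $W_0+\Delta_S$, where $\Delta_S$ attains

$$D(S)=\min\{\operatorname{tr}(\Delta\Omega\Delta^\top):(W_0+\Delta)k_t=o_t\ \text{for all }t\in S\}.\tag{1}$$

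The *drift* $D(S)$ is the mean squared change of the layer's output on locality probes. It is infinite if the constraints conflict. This is the equality-constrained objective of ROME and EMMET (Meng et al., 2022; Gupta et al., 2024), applied to all committed edits.

A *controller* knows $T$, may randomize, and irrevocably commits or rejects each edit on arrival. Write $S_t$ for its committed set after step $t$. A stream is *shuffled* if its keys are a uniformly random permutation of a fixed list, unknown to the controller. Repeated keys are allowed. By conditioning on the list, this also covers i.i.d. keys from any distribution.

### 2.1 Interference Amplification

Let $\operatorname{Amp}(S)$ be the least $K$ such that $D(S)\le K\sum_{t\in S}D(\{t\})$ for every choice of targets. The hindsight benchmark is

$$\mathrm{OPT}_\kappa=\max\{|S|:\operatorname{Amp}(S)\le\kappa\}.\tag{2}$$

From now on, "key" means the unit vector $v_t=\Omega^{-1/2}k_t/\|\Omega^{-1/2}k_t\|$, and $U$ is the list of all keys. For a list $X$, let $G_X$ be its Gram matrix and let $\Sigma_X=\sum_{v\in X}vv^\top$. Let $\operatorname{rk}_s(X)$ be the least dimension of a subspace within squared distance $s$ of every member of $X$.

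**Lemma 1.** *For nonempty $S$, $\operatorname{Amp}(S)=1/\lambda_{\min}(G_S)$. In particular, removing edits cannot increase amplification. Moreover, $\operatorname{rk}_s(U)\ge(1-s\kappa)\,\mathrm{OPT}_\kappa$ for every $s>0$.*

*Proof.* See Appendix B.1. □

### 2.2 Sampled Interference Filter

A small sample cannot estimate the covariance of the stream. It can, however, dominate that covariance after a few vectors are discarded. Fix $\delta\in(0,1/8]$ and put $L=8/\delta^2$.

The *filter with parameter $h\ge L$* reads a list of unit vectors, each labelled *reference* or *test*. It starts from $N=hI$ and handles each vector $x$ as follows.

- If $x^\top N^{-1}x>\delta/8$, it *flags* $x$ and leaves $N$ unchanged.
- Otherwise, it adds $(8/\delta)xx^\top$ to $N$ if $x$ is a reference, and subtracts $xx^\top$ if $x$ is a test.

**Lemma 2.** *For every list and labelling,*

$$\sum_{x\text{ unflagged test}}xx^\top\preceq h\Big(I+\sum_{x\text{ reference}}xx^\top\Big).\tag{3}$$

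*Suppose the list is fixed and each vector is independently a reference with probability at least $\delta/2$. Then each vector, conditionally on its own label, is flagged with probability at most $8/(\delta h)$.*

*Proof.* See Appendix B.2. □

### 2.3 Receding Barrier

The *barrier routine* receives unit vectors $x$ at times $u\in(0,1]$. It only observes the list $A$ of vectors arriving by time $\delta$, and then sets $M=I+\Sigma_A$. Each later vector is replaced by $y=M^{-1/2}x$. The barrier is

$$b(u)=\tfrac{\delta}{8}(1-u)^{8L}.$$

Suppose $y$ arrives at time $u\in(\delta,1-\delta]$. Let $H$ be the Gram matrix of the previously selected $y$'s, and let $g$ list their inner products with $y$. Define

$$p=\|y\|^2-g^\top H^{-1}g,\qquad Q=g^\top\big[(H-b(u)I)^{-1}-H^{-1}\big]g.\tag{4}$$

Terms involving an empty $H$ are zero. Here $p$ measures how much of $y$ is new, and $Q$ measures how hard it pushes against the barrier. The routine selects the vector if $p\ge1/2$ and $Q\le1/8$. It selects nothing after time $1-\delta$.

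Call $x$ *fresh* if its squared distance from the span of all earlier input vectors is at least $1/2$.

**Lemma 3.** *The routine always maintains $H\succeq cI$, where $c=\delta^{8L+1}/8$. If $n$ fixed unit vectors receive independent uniform times, the expected number of fresh vectors that are not selected is at most $5\delta n$.*

*Proof.* See Appendix B.3. □

### 2.4 Edit Admission

SIEVE draws $T$ independent uniform times in $(0,1]$, sorts them, and assigns them to successive arrivals. On a shuffled stream, the keys then have independent uniform times.

**Block rule.** Given $s\in(0,1/2]$, divide time into $J=\lceil(1+\log_2(1/s))/\delta\rceil$ equal blocks, numbered $0,\dots,J-1$. A key's *local time* is its relative position in its block.

Define *active* keys recursively. Let $\Pi_j$ project onto the orthogonal complement of the active keys in blocks before $j$, and put $\sigma_j(v)=\|\Pi_jv\|^2$. A key $v$ in block $j$ is active if $\sigma_j(v)\ge s$. Whenever $\sigma_i(v)\ge s$, put $x_i(v)=\Pi_iv/\|\Pi_iv\|$.

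An active key $v$ in block $j$ is committed if it passes three tests.

1. The barrier routine selects it. The routine is run afresh on the vectors $x_j(\cdot)$ of the active keys in block $j$, using local times.
2. For every $i<j$, we have $\sigma_i(v)\le2^{j+1-i}\sigma_j(v)$.
3. For every $i<j$, filter $(i,j)$ does not flag it.

Filter $(i,j)$ has parameter $L2^{j-i}$ and acts on the vectors $x_i(\cdot)$. Its references are the active keys of block $i$ with local time $u\le\delta$, placed at position $u/\delta$. Its tests are the keys of block $j$ with $\sigma_i\ge s$, placed at their local times. It reads them in order of position. This is possible online because all references are known before block $j$ starts. Each routine and filter updates its own state regardless of the other tests.

**Lemma 4.** *For an absolute constant $C$, the committed set $S$ of the block rule always satisfies $\operatorname{Amp}(S)\le s^{-C\delta^{-3}\log(1/\delta)}$. If a fixed list $X$ of keys receives independent uniform times, then*

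$$\mathbb E|S|\ge\operatorname{rk}_s(X)-7\delta|X|.$$

*Proof.* See Appendix B.4. □

**Pilot stage.** The loss $7\delta|X|$ is too large when the stream is very redundant. A pilot stage with parameters $(\eta,s)$ removes this redundancy.

Give every key an independent uniform *priority*. Keys with time at most $\eta$ are *pilots* and are rejected. Scan the pilots in increasing priority, adding each to a list $Y$ if its squared distance from the span of the current list is at least $s$. A later key is forwarded to the block rule if its squared distance from the span of the lower-priority members of $Y$ is at least $s$. Otherwise it is rejected. Times in $(\eta,1]$ are rescaled to $(0,1]$.

**Lemma 5.** *Let $\eta,s\in(0,1/12]$ and $\nu=s^{1/\eta^2}$. On a shuffled stream, there is a number $k\ge\operatorname{rk}_s(U)$ such that the forwarded keys $X$ satisfy*

$$\mathbb E|X|\le k/\eta,\qquad \mathbb E\operatorname{rk}_\nu(X)\ge(1-4\eta)k.$$

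*Given which keys are forwarded, their rescaled times are independent and uniform.*

*Proof.* See Appendix B.5. □

## 3 THEORETICAL ANALYSIS

### 3.1 Near-Optimal Admission

Combining these components gives the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ and $\kappa\ge1$, SIEVE can be tuned to give either guarantee below in model (1), for every $d$ and every known $T$.*

*(a) On every stream, $\operatorname{Amp}(S_t)\le(2\kappa)^{C\varepsilon^{-9}}$ for all $t$. On every shuffled stream,*

$$\mathbb E|S_T|\ge(1-\varepsilon)\,\mathrm{OPT}_\kappa.$$

*(b) On every stream, $\operatorname{Amp}(S_t)\le(2\kappa)^{C\varepsilon^{-4}}$ for all $t$. On every shuffled stream,*

$$\mathbb E|S_T|\ge\mathrm{OPT}_\kappa-\varepsilon T.$$

*Proof.* See Appendix B.6. □

**Remark 1.** Only the number of commits depends on random order. SIEVE never reads the targets, so they may depend arbitrarily on the committed model. In exact real arithmetic, it runs in time polynomial in $T$, $d$, $1/\varepsilon$ and $\log(2\kappa)$.

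### 3.2 Anytime Control of Locality Risk

Under a smoothness assumption on the downstream network, drift controls the locality miscoverage monitored by SAVER. For a probe $x$, let $y_{\rm base}(x)$ be the initial model's top token, and let $m(x)$ be its logit margin. Let $C_t(x,\beta)$ be the shortest list of top tokens with probability mass at least $\beta$ after step $t$.

**Corollary 1.** *Suppose each locality probe $x$ has an unnormalized key $k_x$, and an update $\Delta$ changes each of its logits by at most $\Lambda\|\Delta k_x\|$. Let $K$ be the amplification bound in Theorem 1. On every run, for all $t$, all $\beta\in(0,1]$ and all $\gamma>0$,*

$$\Pr_x\big[y_{\rm base}(x)\notin C_t(x,\beta)\big]\le\Pr_x[m(x)\le\gamma]+\frac{4\Lambda^2K}{\gamma^2}\sum_{i\in S_t}D(\{i\}).$$

*Proof.* See Appendix B.6. □

## 4 HARD EDIT STREAMS

We now ask which features of Theorem 1 are unavoidable. Theorems 2 and 3 allow randomized controllers with unlimited computation.

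### 4.1 The Exponent Must Grow

**Theorem 2.** *For every integer $\ell\ge2$ there are $T$ and $d$ such that the following holds for all sufficiently large $\kappa$. For any controller that always keeps $\operatorname{Amp}(S_T)\le\kappa^{\ell-1}$, some shuffled stream has*

$$\mathrm{OPT}_\kappa\ge\Big(1-\frac1{20\ell^2}\Big)T,\qquad\mathbb E|S_T|\le\Big(1-\frac1{5\ell^2}\Big)T.$$

*Proof.* See Appendix B.7. □

**Remark 2.** Take $\ell=\lfloor(7\varepsilon)^{-1/2}\rfloor$. For small $\varepsilon$, both parts of Theorem 1 then require an exponent $\Omega(\varepsilon^{-1/2})$.

### 4.2 Adversarial Order

**Theorem 3.** *Let $\ell\ge2$ and $B\ge C\ell^2$ be integers, where $C$ is an absolute constant, and put $T=d=\ell B^\ell$. For any controller that always keeps $\operatorname{Amp}(S_T)<B/(64\ell^3)$, some stream with keys and order fixed in advance has*

$$\mathrm{OPT}_2\ge(1-1/B)T,\qquad\mathbb E|S_T|\le2T/\ell.$$

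*Proof.* See Appendix B.8. □

**Remark 3.** In adversarial order, guaranteeing any fixed positive fraction of the optimum thus forces amplification polynomial in $T$.

### 4.3 Threshold Rules

A perfect check of the current candidate is not enough, even under shuffling.

**Proposition 1.** *Fix $K>1$, and commit an edit whenever the resulting amplification is at most $K$. There are shuffled streams with $\mathrm{OPT}_K=T-o(T)$ on which this rule commits $O_K(\sqrt T)$ edits in expectation.*

*Proof.* See Appendix B.9. □

## 5 CONCLUSION

For linear memories with exact retention, pre-commit control can nearly match the hindsight number of edits on every shuffled stream, with interference bounded independently of stream length. The cost is a power of the hindsight amplification, and that power must grow as the allowed loss shrinks. Adversarial order removes the guarantee.

These are results about what is possible. The constants are too large for direct deployment, and we report no experiments. The benchmark is uniform over targets, and the model excludes multi-layer editing in which earlier edits change later keys. The exact exponent remains open.

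## A RELATED WORKS

### A.1 Knowledge Editing and Admission Control

SAVER poses the pre-commit problem for black-box editors. We specialize the editor and obtain guarantees on the committed model and the number of commits. Liu et al. (2026) show how to maintain batch editing solutions sequentially. Their stability bound concerns regularized least squares and assumes a lower bound on the key covariance. Smirnov and Vershynin (2026) confine a walk by discarding steps. Their steps are additive and have independent random signs, whereas the updates in (1) depend on all earlier commits.

### A.2 Restricted Invertibility and Online Selection

Selecting many columns with a large least singular value is the restricted invertibility problem of Bourgain and Tzafriri (1987). Spielman and Srivastava (2012), Naor and Youssef (2016), and Ravichandran (2016) sharpened it. These results have much better constants than ours, but they need the whole matrix in advance. Online row sampling (Cohen et al., 2016; Goranci et al., 2026) makes irrevocable choices, but it approximates the covariance and may select dependent vectors. We know of no published online guarantee against the best well-conditioned subset of each instance.

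Several ingredients have precedents. Moving spectral barriers come from Batson et al. (2012), and Srivastava and Vershynin (2013) applied them to random vectors. The expected-inverse argument in Lemma 2 is modelled on the online barrier analysis of Cohen et al. (2016). The observation that residuals are stable in most blocks resembles correlation rounding (Raghavendra and Tan, 2012). Lemma 5 uses the deferred-label analysis of Korula and Pál (2009). The lower bounds use a real analogue of secret sharing (Shamir, 1979) and erasure-robust frames (Fickus and Mixon, 2012).

## B PROOFS

We use the following consequence of Ky Fan's principle. List the eigenvalues of $\Sigma_X$ in decreasing order. For any subspace $E$ of dimension $r$,

$$\sum_{v\in X}\operatorname{dist}(v,E)^2\ge\sum_{i>r}\lambda_i(\Sigma_X).\tag{5}$$

### B.1 Proof of Lemma 1

Let $V$ have columns $v_t$ and let $P$ have columns $(o_t-W_0k_t)/\|\Omega^{-1/2}k_t\|$, for $t\in S$. With $\tilde\Delta=\Delta\Omega^{1/2}$, problem (1) minimizes $\|\tilde\Delta\|_F^2$ subject to $\tilde\Delta V=P$.

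If $G_S$ is invertible, the minimum is $\operatorname{tr}(PG_S^{-1}P^\top)$, while $\sum_{t\in S}D(\{t\})=\|P\|_F^2$. The largest ratio is $1/\lambda_{\min}(G_S)$. If $G_S$ is singular, some $P$ is infeasible. Monotonicity follows from eigenvalue interlacing.

Let $O$ attain $\mathrm{OPT}_\kappa$ and let $r=\operatorname{rk}_s(U)$. The matrix $\Sigma_O$ has $|O|$ eigenvalues at least $1/\kappa$. By (5), $s|O|\ge(|O|-r)/\kappa$, which is the last claim. □

### B.2 Proof of Lemma 2

Put $a=8/\delta$ and $q=x^\top N^{-1}x$. We subtract $xx^\top$ only when $q<1$, so $N$ stays positive definite. Since $a\le h$, positivity of the final $N$ gives (3).

Now reveal the labels one at a time. Whether $x$ is flagged is determined before its label is revealed. Suppose it is not flagged, and let $\pi\ge\delta/2$ be its probability of being a reference. By the Sherman–Morrison formula, the conditional expected change of $N^{-1}$ is

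$$\Big(\frac{1-\pi}{1-q}-\frac{\pi a}{1+aq}\Big)N^{-1}xx^\top N^{-1}.$$

The first fraction is less than $2$. The second is at least $2$, because $\pi a\ge4$ and $aq\le1$. Hence $\mathbb EN^{-1}\preceq I/h$ at every step. Thus $\mathbb Eq\le1/h$, and Markov's inequality bounds the flag probability by $8/(\delta h)$. □

### B.3 Proof of Lemma 3

**Invariant.** We maintain $H\succ b(u)I$. Lowering $b$ preserves this. When a vector is selected, the new Schur complement of $H-bI$ is $p-b-Q\ge1/4$, so selection preserves it too. Since $b(1-\delta)=c$, the first claim follows.

**Potential.** Let $\Phi=\log\det H-\log\det(H-bI)$. It is nonnegative and starts at zero. A selection has $(b+Q)/p\le1/2$, so it increases $\Phi$ by

$$-\log\Big(1-\frac{b+Q}{p}\Big)\le4(b+Q)\le1.$$

Let $V$ be the matrix of selected $y$'s, and set

$$F_u=V\big[(H-b(u)I)^{-1}-H^{-1}\big]V^\top\succeq0.$$

An arriving vector has $Q=y^\top F_uy$, with $F_u$ evaluated just before its arrival. Also $\operatorname{tr}F_u=\sum_i b/(\lambda_i(H)-b)$. Between arrivals, therefore,

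$$\frac{d\Phi}{du}=-\frac{8L}{1-u}\operatorname{tr}F_u.$$

Put $\mathcal I=\int_\delta^{1-\delta}\operatorname{tr}F_u\,du/(1-u)$. Since the final potential is nonnegative,

$$8L\,\mathcal I\le\sum_{\text{selected}}4(b+Q).\tag{6}$$

In particular, $\mathcal I$ is bounded.

**Average push.** For the analysis only, run the filter with $h=L$ on a fixed enumeration of the $n$ vectors, taking $A$ as the references. Call the unflagged tests *regular*, and let $n_f$ count the flagged tests. Lemma 2 gives

$$\sum_{\text{regular}}yy^\top\preceq LI,\qquad\mathbb En_f\le\delta n.$$

Condition on which vectors lie in $A$. This fixes $M$ and the regular vectors. The remaining times are independent and uniform on $(\delta,1]$.

Fix a regular $y$ with time $u_y$, and let $F^-_u$ be the matrix in the run with $y$ deleted. It is independent of $u_y$ and agrees with $F_u$ until $y$ arrives. Since $\Pr(u_y>u)=(1-u)/(1-\delta)$,

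$$\mathbb E\big[Q\,\mathbf 1_{u_y\le1-\delta}\big]=\mathbb E\int_\delta^{1-\delta}\frac{y^\top F^-_uy}{1-\delta}\,du=\mathbb E\int_\delta^{1-\delta}\mathbf 1_{u<u_y}\frac{y^\top F_uy}{1-u}\,du.$$

Let $Z$ be the sum of $Q$ over regular vectors arriving by time $1-\delta$, whether selected or not. Dropping the last indicator, summing over $y$, and averaging over $A$ gives $\mathbb EZ\le L\,\mathbb E\mathcal I<\infty$.

Every selected vector has $Q\le1/8$ and $b\le\delta/8$. Hence (6) yields

$$8\,\mathbb EZ\le\frac{\delta n}{2}+4\,\mathbb EZ+\frac{\mathbb En_f}{2},$$

so $\mathbb EZ\le\delta n/4$. In expectation, at most $2\delta n$ regular vectors have $Q>1/8$.

**Fresh vectors.** The matrix $M^{-1}$ dominates the projection onto $A^\perp$. So $p$ is at least the squared distance of $x$ from the span of $A$ and the previously selected input vectors. Thus a fresh vector has $p\ge1/2$.

A fresh vector can therefore be missed in only three ways: it arrives outside $(\delta,1-\delta]$, it is a flagged test, or it is regular with $Q>1/8$. The expected total is at most $2\delta n+\delta n+2\delta n$. □

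### B.4 Proof of Lemma 4

**Amplification.** Let $S^{(j)}$ be the committed keys in block $j$. Take any combination $z=\sum_{v\in S}\alpha_vv$, and define

$$z_j=\sum_{v\in S^{(j)}}\alpha_vv,\qquad a_j^2=\sum_{v\in S^{(j)}}\sigma_j(v)\alpha_v^2.$$

Let $M_i$ be the matrix $M$ of the barrier routine in block $i$. Define $\|w\|_i=\|M_i^{-1/2}\Pi_iw\|$, which is at most $\|w\|$. There are three cases.

- If $j<i$, then $\|z_j\|_i=0$, because committed keys are active.
- If $j=i$, Test 1 and Lemma 3 give $\|z_i\|_i\ge\sqrt c\,a_i$.
- If $j>i$, the references of filter $(i,j)$ are exactly the vectors defining $M_i$. So (3), Test 3 and Test 2 give
$$\|z_j\|_i^2\le L2^{j-i}\sum_{v\in S^{(j)}}\sigma_i(v)\alpha_v^2\le2L\,4^{j-i}a_j^2.$$

By the triangle inequality,

$$\sqrt c\,a_i\le\|z\|+\sqrt{2L}\sum_{j>i}2^{j-i}a_j.$$

Put $R=8\sqrt{2L/c}$. Backward induction gives $a_i\le R^{J-i}\|z\|$. Indeed, $\sum_{r\ge1}(2/R)^r\le4/R$, so the induction hypothesis bounds $a_i$ by $(c^{-1/2}+R^{J-i}/2)\|z\|$, and $c^{-1/2}\le R/2$. Consequently,

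$$s\|\alpha\|^2\le\sum_ja_j^2\le2R^{2J}\|z\|^2.$$

Thus $\operatorname{Amp}(S)\le2R^{2J}/s$. The stated bound follows from $\log R=O(\delta^{-2}\log(1/\delta))$ and $J=O(\delta^{-1}\log(1/s))$.

**Number of commits.** Every key is within squared distance $s$ of the span of the active keys. So there are at least $\operatorname{rk}_s(X)$ active keys. We bound the expected number that fail a test.

*Steep blocks.* Fix a key $v$, and let $\sigma_0^-\ge\dots\ge\sigma_J^-$ be its squared residuals in the run with $v$ deleted. This sequence starts at $1$ and is independent of the block containing $v$. Call $j\in\{0,\dots,J-1\}$ *steep* for $v$ if $\sigma_j^-\ge s$ and

$$\sigma_i^->2^{j+1-i}\sigma_{j+1}^-\quad\text{for some }i\le j.$$

At most one index has $\sigma_j^-\ge s>\sigma_{j+1}^-$. Cover the other steep indices as follows. Take the largest one, $j$, with a witness $i$. Remove the interval $\{i,\dots,j\}$ and repeat below $i$.

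The resulting intervals are disjoint. From $i$ to $j+1$, the quantity $\log_2\sigma^-$ falls by more than the interval's size. All these falls take place between $0$ and $\log_2s$. Hence there are at most $1+\log_2(1/s)\le\delta J$ steep indices, and $v$ lands in a steep block with probability at most $\delta$.

Suppose $v$ is active in a block $j$ that is not steep for it. Deleting $v$ changes neither $\Pi_0,\dots,\Pi_j$ nor the activity of the other keys in block $j$. Therefore

$$\sigma_i(v)\le2^{j+1-i}\sigma_{j+1}^-\le2^{j+1-i}\sigma_j(v)\qquad(i\le j),$$

so $v$ passes Test 2. The squared distance of $x_j(v)$ from the span of the other inputs to its barrier routine is $\sigma^-_{j+1}/\sigma^-_j\ge1/2$. So $x_j(v)$ is fresh.

*Test 1.* Condition on the earlier blocks and on which keys fall in block $j$. The inputs to its barrier routine are then fixed, and their local times are independent and uniform. Apply Lemma 3 and sum over blocks. At most $5\delta|X|$ fresh vectors fail Test 1 in expectation.

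*Test 3.* Fix $i<j$ and condition on the blocks before $i$. This fixes $\Pi_i$. Condition also on which keys enter filter $(i,j)$ and on their positions, but not on their labels. A key's position is uniform under either label. The labels are therefore independent, with reference probability $\delta/(1+\delta)\ge\delta/2$.

By Lemma 2, a key in block $j$ is flagged by this filter with probability at most $\delta2^{-(j-i)}$. Summing over $i$ gives at most $\delta$.

The three losses total at most $7\delta|X|$. □

### B.5 Proof of Lemma 5

Which keys are forwarded depends only on the priorities and the pilot labels. This proves the claim about times.

Fix the priorities and reveal the labels in increasing priority. Call a key *far* if its squared distance from the span of the current $Y$ is at least $s$. This is determined before its label is revealed. A far key joins $Y$ with probability $\eta$, and joins $X$ otherwise. Hence

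$$\eta\,\mathbb E|X|=(1-\eta)\,\mathbb E|Y|.\tag{7}$$

For the analysis, extend $Y$ to $Y^+$ by scanning $X$ and adding every key at squared distance at least $s$ from the current span. Every key of $U$ is within squared distance $s$ of the span of $Y^+$. A Gram determinant is the product of successive squared distances, so

$$|Y^+|\ge\operatorname{rk}_s(U),\qquad\det G_{Y^+}\ge s^{|Y^+|}.$$

Put $k=\mathbb E|Y^+|$, now averaging over priorities too. Then $k\ge\operatorname{rk}_s(U)$, and (7) gives $\mathbb E|X|\le k/\eta$.

Let $f(Z)=\log\det(I+\Sigma_Z/\nu)$. Adding $v$ to $Z$ increases $f$ by

$$f(v\mid Z)=\log\big(1+v^\top(\nu I+\Sigma_Z)^{-1}v\big).$$

This increment is nonnegative and does not increase as $Z$ grows. Write $X_{<v}$ for the members of $X$ with lower priority than $v$. Then

$$f(X)=\sum_{v\in X}f(v\mid X_{<v}),\qquad f(X\cup Y)-f(X)\le\sum_{v\in Y}f(v\mid X_{<v}).$$

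Each summand is determined before the label of $v$ is revealed. As in (7), the expectations of the two sums are in ratio $(1-\eta):\eta$. Therefore

$$\mathbb Ef(X)\ge(1-\eta)\,\mathbb Ef(X\cup Y)\ge(1-\eta)\,\mathbb Ef(Y^+)\ge(1-\eta)k\log(s/\nu).\tag{8}$$

Let $r=\operatorname{rk}_\nu(X)$. For the $r$ largest eigenvalues of $\Sigma_X$, use $\log(1+z/\nu)\le\log(1/\nu)+z$. These eigenvalues sum to at most $|X|$. For the others, use $\log(1+z/\nu)\le z/\nu$. By (5), they sum to at most $\nu|X|$. Thus

$$f(X)\le r\log(1/\nu)+2|X|.$$

Combine this with (8), using $\log(1/\nu)=\eta^{-2}\log(1/s)\ge\eta^{-2}$. We obtain

$$\mathbb Er\ge\big[(1-\eta)(1-\eta^2)-2\eta\big]k\ge(1-4\eta)k.\qquad\square$$

### B.6 Proofs of Theorem 1 and Corollary 1

For (a), set $\eta=\varepsilon/12$ and run the pilot stage with $s=\eta/\kappa$. Run the block rule with $\delta=\eta^2$ and threshold $\nu=s^{1/\eta^2}$ in place of $s$. Lemmas 4, 5 and 1 give

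$$\mathbb E|S_T|\ge(1-4\eta)k-7\eta k\ge(1-11\eta)(1-\eta)\,\mathrm{OPT}_\kappa\ge(1-\varepsilon)\,\mathrm{OPT}_\kappa.$$

By Lemma 4, the logarithm of the amplification is at most

$$O\big(\eta^{-8}\log(1/\eta)\log(\kappa/\eta)\big)=O\big(\varepsilon^{-9}\log(2\kappa)\big).$$

For (b), omit the pilot stage and take $\delta=\varepsilon/8$ and $s=\delta/\kappa$. Then

$$\mathbb E|S_T|\ge(1-\delta)\,\mathrm{OPT}_\kappa-7\delta T\ge\mathrm{OPT}_\kappa-\varepsilon T.$$

The logarithm of the amplification is $O(\delta^{-3}\log(1/\delta)\log(\kappa/\delta))=O(\varepsilon^{-4}\log(2\kappa))$. In both parts, Lemma 1 extends the amplification bound from $S_T$ to every $S_t$.

For the corollary, suppose $m(x)>\gamma$ and $\|\Delta_{S_t}k_x\|\le\gamma/(2\Lambda)$. Then $y_{\rm base}(x)$ remains the top token and belongs to $C_t(x,\beta)$. By Markov's inequality, the second condition fails with probability at most $4\Lambda^2D(S_t)/\gamma^2$. Now apply the definition of amplification. □

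### B.7 Proof of Theorem 2

**A tree of groups.** Take a complete $B$-ary tree with leaves at level $1$ and root at level $\ell$. Each vertex at level $j$ is a *group* of $n_j=mB^j$ keys. Every level has $n=mB^\ell$ keys, so $T=\ell n$.

Each non-leaf group independently *marks* one uniformly random child. Following the marks from the root gives a chain $\Gamma_\ell,\dots,\Gamma_1$. The group $\Gamma_j$ is uniform on level $j$ and depends only on the marks made above that level. Marked groups contain at most $T/B$ keys in total.

**Keys.** Take $B=20\ell^2$ and $r_j=(j-\frac12)n_j/\ell$. Give each level-$j$ group $\Gamma$ two coordinate spaces: $P_\Gamma$ of dimension $r_j$, and $F_\Gamma$ of dimension $n_j$ with orthonormal basis $(e_i)$. All these spaces are mutually orthogonal.

For $1\le i\le n_j$, split the Vandermonde vector $(1,i,i^2,\dots)$ of length $r_j+n_j/B$ as $(a_i,z_i)$, with $a_i\in P_\Gamma$. Any $r_j$ of the $a_i$ are independent. Any $r_j+n_j/B$ of the pairs $(a_i,z_i)$ form a basis.

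For a non-leaf group, place $z_i$ in the $F$-space of its marked child. Draw a *mask* $\Theta_\Gamma$, a linear map from $P_\Gamma$ to the sum of the $F$-spaces of all its children, with independent entries uniform on $[-\omega,\omega]$. The keys of $\Gamma$ are the normalizations of

$$w_i=a_i+(\Theta_\Gamma a_i+z_i)+\lambda e_i,\qquad0<\lambda<1.$$

At leaves, omit the bracketed term. We will choose $m$, then $\omega$, then $\lambda$. Constants $C_1,C_2,\dots$ may depend on $\ell,m,\omega$, but not on $\lambda$ or the random choices. Since $1\le\|w_i\|\le C_1$, normalization affects only these constants.

**Hindsight.** Keep all unmarked groups, and consider a combination $z=\sum\alpha_iw_i$ of their vectors. For any group $\Gamma'$, the $P_{\Gamma'}$-component of $z$ is $\sum_{i\in\Gamma'}\alpha_ia_i$.

If $\Gamma$ is an unmarked child of $\Gamma'$, the $F_\Gamma$-component of $z$ is $\lambda\alpha_\Gamma$ plus a coordinate projection of $\Theta_{\Gamma'}\sum_{i\in\Gamma'}\alpha_ia_i$. For the root it is just $\lambda\alpha_\Gamma$. In both cases $\lambda\|\alpha_\Gamma\|\le C_2\|z\|$.

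So the kept set has amplification at most $C_3\lambda^{-2}$. Choosing $\lambda=\sqrt{C_3/\kappa}$ gives $\mathrm{OPT}_\kappa\ge(1-1/B)T$.

**A full chain is unsafe.** Generate the shuffle from independent uniform times. Call a level-$j$ group *full* if more than $r_j+n_j/B$ of its keys have been committed by time $j/\ell$.

Suppose $\Gamma_1,\dots,\Gamma_\ell$ are all full. The committed keys of $\Gamma_1$ admit a unit coefficient vector with $\sum\alpha_ia_i=0$. The combination $\sum\alpha_iw_i$ lies in $F_{\Gamma_1}$ and has norm $\lambda$.

Now suppose a combination $z$ lies in $F_{\Gamma_{j-1}}$. Since $\Gamma_j$ is full, its committed keys admit coefficients $\alpha'$ with

$$\sum\alpha'_ia_i=0,\qquad\sum\alpha'_iz_i=-z,\qquad\|\alpha'\|\le C_4\|z\|.$$

Adding $\sum\alpha_i'w_i$ to $z$ leaves a vector in $F_{\Gamma_j}$ of norm at most $C_4\lambda\|z\|$. Continuing to the root gives a combination of norm at most $C_5\lambda^\ell$ whose coefficient norm is at least $1$.

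The amplification is then at least $\kappa^\ell/C_6$, which exceeds $\kappa^{\ell-1}$ for large $\kappa$. Hence on every run, some $\Gamma_j$ is not full.

**The chain is hidden.** Let $\mathcal E$ be the event that, for all $i,j$, each level-$i$ group has between $(j-0.1)n_i/\ell$ and $(j+0.1)n_i/\ell$ arrivals by time $j/\ell$. The number of groups does not depend on $m$. By the law of large numbers, we can choose $m$ so that $\Pr(\mathcal E)\ge0.9$.

Fix times in $\mathcal E$ and a level $j$. By time $j/\ell$, a group at level $i>j$ has had at most $r_i$ arrivals, so their $a$-vectors are independent. For each possible mark, there is thus a fixed matrix $\Xi$ sending each arrived $a$-vector to its $z$-vector. The observed bracketed terms have the form $(\Theta_\Gamma+\Xi)a$.

As $\omega\to\infty$, the total variation distance between the laws of $\Theta_\Gamma+\Xi$ and $\Theta_\Gamma$ tends to zero. There are finitely many groups, marks and arrival sets. So the convergence is uniform over them, and it does not involve $\lambda$.

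It follows that the history up to time $j/\ell$ is arbitrarily close to independent of the marks made above level $j$. Let $q_j$ be the fraction of level-$j$ groups that are not full. For large enough $\omega$, every controller satisfies, on $\mathcal E$,

$$\Pr(\Gamma_j\text{ not full}\mid\text{times})\le\mathbb E[q_j\mid\text{times}]+\frac1{10\ell}.$$

The left sides sum to at least $1$. Hence $\mathbb E[\sum_jq_j\mid\text{times}]\ge0.9$ on $\mathcal E$.

On $\mathcal E$, a level-$j$ group that is not full has had at least $0.4n_j/\ell-n_j/B\ge n_j/(3\ell)$ keys rejected. The expected number of rejections is therefore at least

$$0.81\cdot\frac n{3\ell}\ge\frac T{5\ell^2}.$$

Some fixed choice of marks and masks attains at least this average. □

### B.8 Proof of Theorem 3

**A robust frame.** Put $\gamma=1/\ell$. Suppose $D\ge3$ and $N\ge C'D/\gamma^2$ for a large absolute constant $C'$. We claim that there are unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^D$ with

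$$\sum_{i\in Z}\phi_i\phi_i^\top\succeq\frac{\gamma^3N}{32D}\,I\qquad\text{whenever }|Z|\ge\gamma N.\tag{9}$$

Draw them independently and uniformly from the sphere. For a unit vector $y$, the density of $\sqrt D\langle\phi,y\rangle$ is at most $1/2$. So the slab $|\langle\phi,y\rangle|\le\gamma/(4\sqrt D)$ has probability at most $\gamma/4$.

For a class of sets of VC dimension $V$, the expected largest gap between empirical and true probabilities is $O(\sqrt{V/N})$ (Vershynin, 2018, Section 8.3). Slabs have VC dimension $O(D)$. Hence some draw puts at most $\gamma N/2$ points in every such slab. Every $Z$ then has at least $\gamma N/2$ points outside each slab, which proves (9).

**The stream.** Use the marked tree of Appendix B.7 with the given $B$, with $m=1$, and with only the spaces $F_\Gamma$. Present the levels in increasing order. Leaf groups have keys $e_i$.

For a group $\Gamma$ at level $j\ge2$, let $E_\Gamma$ be the sum of the $F$-spaces along the marked chain strictly below it. Its dimension lies between $B$ and $2n_j/B$. Choose a frame satisfying (9) in $E_\Gamma$, with $N=n_j$, and give $\Gamma$ the keys $(e_i+\phi_i)/\sqrt2$.

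No other group has a component in the $F$-space of an unmarked group. The unmarked groups therefore have Gram matrix at least $I/2$, and $\mathrm{OPT}_2\ge(1-1/B)T$.

Call a group *dense* if at least a $\gamma$ fraction of its keys are committed. Suppose $\Gamma_j$ is dense and a key $u$ of a lower group in the root chain is committed. Then $u\in E_{\Gamma_j}$. By (9), we can write $u=\sum\alpha_i\phi_i$ over the committed indices of $\Gamma_j$, with $\|\alpha\|^2\le64\ell^3/B$. Since

$$u-\sum\alpha_i(e_i+\phi_i)=-\sum\alpha_ie_i,$$

the amplification is at least $B/(64\ell^3)$, which is forbidden. So at most one $\Gamma_j$ is dense.

The group $\Gamma_j$ is uniform on its level and independent of the stream through level $j$. Consequently,

$$\mathbb E|S_T|\le\frac T\ell\sum_{j=1}^\ell\big(\Pr(\Gamma_j\text{ dense})+\gamma\big)\le\frac{2T}\ell.$$

Fix marks for which the expectation is at most this average. □

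### B.9 Proof of Proposition 1

Put $h=T^{-1/2}$, $q=\lceil T^{2/3}\rceil$ and $\lambda=1/K$, and take $T$ so large that $1-h>\lambda$. Let $u,e_1,e_2,\dots$ be orthonormal. The stream contains $q$ copies of $u$ and the $T-q$ keys

$$v_i=\sqrt{1-h}\,e_i+\sqrt h\,u.$$

The $v_i$ have Gram matrix at least $(1-h)I$, so $\mathrm{OPT}_K\ge T-q$.

Consider $u$ together with $k\ge1$ of the $v_i$. Their Gram eigenvalues are $1-h$, with multiplicity $k-1$, and the two eigenvalues of

$$\begin{pmatrix}1&\sqrt{kh}\\ \sqrt{kh}&1-h+kh\end{pmatrix}.$$

All are at least $\lambda$ exactly when

$$k\le k_*=\Big\lfloor\frac{(1-\lambda)(1-h-\lambda)}{\lambda h}\Big\rfloor=\Theta_K(\sqrt T).$$

The first $k_*$ arrivals include a copy of $u$, except with probability at most $(1-q/T)^{k_*}=e^{-\Omega_K(T^{1/6})}$. In that case the rule commits the first copy, and it commits at most $k_*+1$ edits in total. The expected number of commits is therefore $O_K(\sqrt T)$. □
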